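# The sample size needed for variable selection via marginal credible intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to select variables in Bayesian linear regression is to fit the full model under a continuous prior and keep the predictors whose credible intervals exclude zero. Bondell and Reich (2012) showed that, with a normal prior and a condition tying the true coefficients to the design, marginal thresholding can be consistent in exponentially large dimension. This paper determines how far the approach can go without such a condition. The coefficients have independent priors scaled by the error standard deviation and a global parameter, the error variance has a fixed inverse gamma prior, and the credibility is fixed. It is shown that for any symmetric log-concave prior and any design with $n$ rows, all but $O(n^2)$ predictors can never be selected, whatever the response and the global parameter. For the bridge prior with exponent $\gamma\le1$, the number is $O(n^{2/\gamma})$. More generally, suppose that $q\le n$ relevant predictors are placed at random among $p\ge n^{1+\nu}$, for fixed $\nu>0$. Finding a fixed fraction of them then requires a sample size of order $\sqrt{pq}$ under symmetric log-concave priors and $q(p/q)^{\gamma/2}$ under the bridge, however strong the signal. These orders are sharp. For independent Gaussian designs and errors, and nonzero coefficients of order $q^{-1/2}$, suitably scaled normal, Laplace and bridge priors recover the model exactly at sample sizes of these orders.

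*Key Words*: Bayesian LASSO; Bayesian variable selection; Consistency; Credible interval; Log-concave prior; Lower bound.

# 1 Introduction

Suppose that $n$ responses follow the linear model $Y=X\beta+\varepsilon$, where $X$ has columns $X_1,\dots,X_p$ and the errors have variance $\sigma^2$. Only $q$ coefficients are nonzero, $p$ is much larger than $n$, and the goal is to identify the set $A$ of relevant predictors.

Bondell and Reich (2012) proposed to avoid a search over models by fitting the full model once and selecting from its credible regions. They proved consistency of joint regions for fixed $p$, which Zhang and Bondell (2018) extended to $p=o(n/\log n)$. Their result for $p\gg n$ concerns marginal intervals under a normal prior, and allows $\log p=O(n^c)$ with $c<1$. It assumes that the true coefficient vector lies close to the row space of $X$. That space has dimension at most $n$, so the assumption restricts which predictors may be relevant. It is natural to ask whether the assumption can be removed, perhaps with a favorable design, better tuning, or a sparser prior such as the Bayesian LASSO (Park and Casella, 2008) or the bridge (Polson, Scott, and Windle, 2014).

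The existing theory of shrinkage priors does not answer this question. Bhattacharya et al. (2012) and Castillo, Schmidt-Hieber, and van der Vaart (2015) showed that the Laplace prior gives suboptimal posterior contraction for sparse normal means, and Song and Liang (2023) report its inconsistency in $L_1$ norm. Such results do not preclude selection, since a posterior may be diffuse in norm while every marginal interval gives the right decision. In the positive direction, van der Pas, Szabó, and van der Vaart (2017) studied marginal intervals under the horseshoe prior for normal means. For regression with $p\gg n$, Song and Liang (2023) obtained selection consistency from priors with a very narrow peak and heavy, flat tails, under conditions that exclude the Laplace prior. Non-contracting posteriors have also been described under a low signal-to-noise ratio (Lee, Deb, and Mukherjee, 2025) and with $p$ proportional to $n$ (Sáenz and Sur, 2026).

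This paper gives a finite-sample limit on selection by marginal intervals. It applies to independent, symmetric, unimodal priors with bounded density, in the conjugate formulation with unknown variance. It requires no assumption on the design and holds simultaneously for all responses. At a fixed credibility, a symmetric log-concave prior can only ever select from a list of $O(n^2)$ predictors, and this list is determined before the response is seen.

A matching consistency theorem is then proved for Gaussian designs with $p\ge n^{1+\nu}$ and nonzero coefficients of order $q^{-1/2}$. In that setting, the two results give the following orders.

| Prior | Necessary and sufficient $n$ | Largest $p$ for fixed $q$ |
|---|---|---|
| Normal, Laplace, or the best symmetric log-concave prior | $\sqrt{pq}$ | $n^2$ |
| Bridge, $\pi(t)\propto\exp(-\lvert t\rvert^\gamma)$ with $0<\gamma<1$ | $q(p/q)^{\gamma/2}$ | $n^{2/\gamma}$ |

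By comparison, keeping the $q$ largest marginal correlations succeeds in the same setting with $n$ of order $q\log p$ (Fletcher, Rangan, and Goyal, 2009). The polynomial dependence on $p$ is therefore a cost of the intervals.

Section 2 defines the selection rule and the class of priors. Section 3 states the lower bound and the matching consistency result. Section 4 evaluates the limit for a gene expression design, and Section 5 discusses its scope. The proofs are collected in the appendix.

# 2 Marginal credible intervals

## 2.1 The selection rule

The posterior is computed from the normal likelihood and the prior

$$\beta_j=\sigma\tau\eta_j,\qquad \eta_1,\dots,\eta_p\ \text{iid with density }\pi,\qquad \sigma^2\sim IG(a_0,b_0),\tag{1}$$

where $a_0,b_0>0$ and $\sigma$ is independent of $\eta$. Here $\tau>0$ is a global scale. A standard normal $\pi$ gives the prior of Bondell and Reich (2012), with precision parameter $\tau^{-2}$. Giving each predictor its own scale factor, depending on $X$ in any way, amounts to rescaling the columns of $X$. Results that hold for every design therefore cover this as well.

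Write $u=1/\sigma$ and $m=n+2a_0$. Given the response $y$, the posterior density of $(u,\eta)$ is proportional to

$$u^{m-1}\exp\left\{-b_0u^2-\tfrac12\|uy-\tau X\eta\|^2\right\}\prod_{j=1}^p\pi(\eta_j).\tag{2}$$

Define

$$\Delta_j(y,\tau)=\big|\Pi(\beta_j>0\mid y,\tau)-\Pi(\beta_j<0\mid y,\tau)\big|.$$

The equal-tailed interval of credibility $1-\alpha$ excludes zero exactly when $\Delta_j>1-\alpha$. The selected model is thus

$$A_n=\{j:\Delta_j>1-\alpha\}.\tag{3}$$

Call a predictor *reachable* if it belongs to $A_n$ for at least one $y\in\mathbb R^n$ and one $\tau>0$.

Upper bounds on $\Delta_j$ also control other marginal rules. If $\alpha<1/2$, any interval of credibility $1-\alpha$ that excludes zero forces $\Delta_j\ge1-2\alpha$. By Cantelli's inequality, a posterior mean that lies $z>1$ posterior standard deviations from zero forces $\Delta_j\ge(z^2-1)/(z^2+1)$.

## 2.2 The class of priors

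Two conditions on $\pi$ will be used. The second involves numbers $x>1$ and $0<\kappa\le x$.

(P1) The density $\pi$ is bounded, symmetric, and nonincreasing on $[0,\infty)$, with $\pi(1)\ge\pi(0)/2$.

(P2) The function $\pi(t)e^{\kappa t/x}$ is nonincreasing on $[1,x]$, and $\pi(t)t^\kappa$ is nonincreasing on $[x,\infty)$.

The inequality in (P1) only fixes the unit, which can be absorbed into $\tau$. For a smooth density $\pi\propto e^{-\psi}$, condition (P2) says that $\psi'(t)\ge\kappa/\max(t,x)$ for $t\ge1$. Thus $\kappa$ measures how fast the prior decays at distance $x$ from the origin.

For the bridge prior with $0<\gamma\le1$, take $\psi(t)=|t|^\gamma\log2$. Then both conditions hold, for every $x>1$, with

$$\kappa=\gamma x^\gamma\log2.\tag{4}$$

For a symmetric log-concave prior, choose the unit and the version of the density so that $\{\pi\ge\pi(0)/2\}=[-1,1]$. The convex function $\log\{\pi(0)/\pi\}$ vanishes at zero and exceeds $\log 2$ beyond 1, so its slope there is at least $\log2$. Hence (4) holds with $\gamma=1$. Below, $\gamma$ is set to 1 for every symmetric log-concave prior, including the normal.

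# 3 Theory

## 3.1 A limit on selection for every design

The main result bounds the total evidence that any response can give about the signs of a randomly chosen set of coefficients.

THEOREM 1 *Let $X$ be any $n\times p$ matrix and $J$ any set of $N$ predictors. Let $1\le q\le n$ with $q<N$, and let $A$ be uniformly distributed over the subsets of $J$ of size $q$. Under the prior (1), assume (P1) and (P2) with $x=\sqrt{N/q}$. Then*

$$E_A\sup_{y\in\mathbb R^n,\ \tau>0}\ \sum_{j\in A}\Delta_j(y,\tau)\ \le\ 3000\,\frac{\log N}{\log(N/q)}\,\frac m\kappa .$$

The supremum is inside the expectation, so the response and the tuning may be chosen with full knowledge of $A$. The ratio of logarithms equals one when $q=1$, and is bounded when $q\le N^{1-c}$ for a fixed $c>0$. The numerical constant has not been optimized.

The reason for the bound is that the coefficients outside $A$ act as additional noise. A large $\tau$ makes this noise hide the signal, while a small $\tau$ prevents the coefficients in $A$ from moving. A stronger response does not help, because the posterior of $\sigma$ grows with it. Two steps make this precise for all designs and responses. An auxiliary-variable argument shows that a random half of the other coefficients remain diffuse, whatever the data. A sampling argument shows that their columns can reproduce most of the columns in $A$ with small coefficients, whatever the design.

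COROLLARY 1 *Let $\pi$ be symmetric log-concave, with $\gamma=1$, or a bridge density with $0<\gamma\le1$. Put $C=4400/\{\gamma(1-\alpha)\}$. For every design, the following hold.*

*(i) At most $(Cm)^{2/\gamma}$ predictors are reachable.*

*(ii) If $1\le q\le n$, $q<p$, and $A$ is a uniformly random set of $q$ predictors, then*

$$E_A\sup_{y,\tau}|A\cap A_n|\le C\,\frac{\log p}{\log(p/q)}\;m\left(\frac qp\right)^{\gamma/2}.$$

*Both bounds also apply when $\tau$ is estimated from the data, or is given a proper prior independent of $(\sigma,\eta)$.*

Part (ii) follows from (4) and Theorem 1 with $N=p$. For part (i), let $J$ be the set of reachable predictors and take $q=1$. If $N\ge2$, the left side of the theorem is at least $1-\alpha$, which gives $N^{\gamma/2}\le Cm$. Under a prior on $\tau$, the quantity $\Delta_j$ is at most the posterior average of $\Delta_j(y,\tau)$, which gives the last statement.

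There is no conflict with Theorem 3 of Bondell and Reich (2012). When $\|Y\|^2=O_p(n)$, their thresholds diverge relative to the posterior standard deviations. With probability tending to one, their rule then selects a subset of (3). The exponential dimension is therefore possible only because their conditions confine the relevant predictors to the $O(n^2)$ reachable ones.

Theorem 1 also shows how heavy a tail is needed for exponential dimension. If $\pi(t)\propto\exp\{-\log^{1+a}(1+|t|)\}$ with $a>0$, then $\kappa$ can be taken of order $(\log x)^a$. At most $\exp\{O(m^{1/a})\}$ predictors are then reachable. Reaching all predictors when $\log p=n^c$ thus requires $a\le1/c$.

For the normal prior, an elementary calculation identifies the reachable set exactly. Let $h_j$ be the $j$th diagonal entry of the projection onto the row space of $X$. Let $t_\alpha$ be the upper $\alpha/2$ point of the $t$ distribution with $m$ degrees of freedom.

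THEOREM 2 *Under (1) with $\pi$ normal, predictor $j$ is reachable if and only if $h_j>t_\alpha^2/(m+t_\alpha^2)$. Hence fewer than $n(1+m/t_\alpha^2)$ predictors are reachable. For every $p$ with $n\le p<n(1+m/t_\alpha^2)$, there is a design in which all $p$ are reachable.*

## 3.2 Selection consistency up to the limit

The order in Corollary 1 is attained, and with exact recovery. Let $n\to\infty$, with $p$ and $q$ depending on $n$, under the following conditions.

(D1) The entries of $X$ are iid $N(0,1)$, and $Y=X\beta^0+\varepsilon$ with $\varepsilon\sim N(0,\sigma_0^2I)$ independent of $X$. The numbers $\sigma_0$, $a_0$ and $b_0$ are fixed.

(D2) $p\ge n^{1+\nu}$ for a fixed $\nu>0$.

(D3) The vector $\beta^0$ is nonrandom, its support $A$ has size $1\le q\le n$, and $c_1\le\sqrt q\,|\beta_j^0|/\sigma_0\le c_2$ for $j\in A$, with fixed $c_1,c_2>0$.

Condition (D3) says that the relevant predictors are of comparable importance, and that the population $R^2$ stays away from 0 and 1.

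THEOREM 3 *Let $\pi$ be normal, with $\gamma=1$, or let $\pi(t)\propto\exp(-|t|^\gamma)$ with $0<\gamma\le1$. Fix $0<\alpha<1$ and assume (D1) - (D3). There are positive constants $\delta=\delta(\pi)$ and $K=K(\pi,\alpha,c_1,c_2)$ such that, if $\tau=\delta/\sqrt p$ and*

$$n\ge Kq(p/q)^{\gamma/2},$$

*then $P(A_n=A)\to1$.*

The choice of $\tau$ does not use $q$. The prior has width of order $p^{-1/2}$, much larger than the width of order $p^{-1}\sqrt{q\log p/n}$ assumed by Song and Liang (2023). No multiplicity adjustment of $\alpha$ is needed, because $\Delta_j\to0$ uniformly over the irrelevant predictors.

COROLLARY 2 *Fix $\alpha$, assume (D1) - (D3), and let $\pi$ be as in Corollary 1, with $\gamma$ fixed. If $n=o\{q(p/q)^{\gamma/2}\}$, then $E|A\cap A_n|/q\to0$, however $\tau$ is chosen.*

This follows from Corollary 1(ii), since the columns are exchangeable and $\log p/\log(p/q)\le1+1/\nu$. Together with Theorem 3, it gives the table in Section 1. In particular, under (D1) - (D3), no symmetric log-concave prior of the form (1) improves on the sample size of the original normal prior by more than a constant factor. This remains true if the shape of the prior changes with $n$.

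# 4 Implications for the PCR data

The mouse data analyzed by Bondell and Reich (2012) have $n=60$ observations and $p=22{,}576$ predictors. Take the normal prior, $a_0\le0.01$, and 95% intervals, so that $t_\alpha\approx2.00$. By Theorem 2, at most 960 predictors are reachable. More than 95% of the genes could therefore not be selected for any phenotype, even one that was an exact multiple of that gene's expression. These genes can be listed in advance from the leverages $h_j$, and the conclusion holds under any proper prior on $\tau$.

The published analysis chose the threshold by BIC, so it is not contradicted. The bound concerns the credibility that can be attached to a selection.

# 5 Conclusion

This paper has shown that, under the prior (1), the tail of $\pi$ limits the number of predictors from which marginal intervals can select. The limit holds for every design and response. For Gaussian designs satisfying (D1) - (D3), it is attained up to constants by the normal, Laplace and bridge priors.

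The results leave three ways around the limit. First, the ordering of the $\Delta_j$ may be informative even when all of them are small, so one may let the credibility vanish. Under (D2), Corollary 1 shows that recovering a random support requires $1-\alpha=O[n/\{q(p/q)^{\gamma/2}\}]$. In exponential dimension, such intervals contain exponentially little posterior mass.

Second, one may use a different marginal prior. Densities that are unbounded at zero fall outside (P1). For polynomial tails, $\kappa$ stays bounded and Theorem 1 gives no restriction on $p$.

Third, one may leave the formulation (1) and (3), by using a known variance, a prior with dependent coordinates, or a joint credible region. No claim is made about these procedures.

# Appendix

The proof of Theorem 1 rests on four lemmas. For an index set $B$, define

$$\|f\|_{[B]}=\sup\Big\{\sum_{l\in B}c_lf_l:\ \max_l|c_l|\le1,\ \sum_lc_l^2\le n\Big\}.$$

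This is the interpolation norm used by Montgomery-Smith (1990). It is nondecreasing in $B$ and in each $|f_l|$. Directly from the definition, for $c$ supported on $B$ and any $B'\subset B$,

$$|c^Tf|\le\max\{\|c\|_\infty,\|c\|_2/\sqrt n\}\,\|f\|_{[B]},\qquad \|f\|_{[B]}\le\sum_{l\in B'}|f_l|+\|f\|_{[B\setminus B']}.\tag{5}$$

The first lemma shows that integrating out diffuse coefficients flattens the likelihood. The dilation bound in its proof is a standard device for log-concave densities (see, for example, Klartag and Milman, 2005).

LEMMA 1 *Let $\eta_l$, $l\notin A$, be independent and uniform on $[-T_l,T_l]$, and let $B=\{l\notin A:T_l\ge1\}$. Let $g$ be the density of $\tau\sum_{l\notin A}X_l\eta_l$ plus an independent $N(0,I_n)$ vector, and put $U=\log\{g(0)/g\}$. Then $U$ is smooth, convex and nonnegative, and for all $z\in\mathbb R^n$,*

$$\tau\|X^T\nabla U(z)\|_{[B]}\le8n+4z^T\nabla U(z).$$

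**Proof of Lemma 1**

The density $g$ is smooth, positive and even. It is log-concave because marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $U$ is convex with minimum $U(0)=0$. Since $U(z/2)\le U(z)/2$,

$$\int e^{U/2}g=g(0)\int e^{-U(z)/2}dz\le g(0)\int e^{-U(z/2)}dz=2^n.$$

Let $c$ be supported on $B$, with $\|c\|_\infty\le1$ and $\|c\|_2^2\le n$. For $l\in B$, multiply the uniform density of $\eta_l$ by $1+3c_l\eta_l/(4T_l^2)$. This gives a density with mean $c_l/4$, whose chi-squared divergence from the uniform is at most $3c_l^2/16$.

Let $\tilde g$ be the density that replaces $g$. Its mean is $\tau Xc/4$. The Kullback-Leibler divergence is bounded by the chi-squared divergence, adds over independent coordinates, and does not increase under mappings. Thus $KL(\tilde g,g)\le3n/16$. Jensen's inequality and the entropy inequality now give

$$U(\tau Xc/4)\le\int U\tilde g\le2KL(\tilde g,g)+2\log\int e^{U/2}g\le\tfrac38n+2n\log2\le2n.$$

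By convexity and $U\ge0$, every $w$ satisfies $w^T\nabla U(z)\le U(w)+z^T\nabla U(z)$. Take $w=\tau Xc/4$ and maximize over $c$.

The next lemma uses the unknown variance to remove all dependence on the response.

LEMMA 2 *Assume (P1) and (P2), and let $|A|=q$. Let $\Psi$ be smooth and convex on $\mathbb R^{q+1}$, with $\Psi\ge\Psi(0)=0$. Suppose that $w=(u,\eta_A)$ has density $\rho(w)\propto u^{m-1}e^{-\Psi(w)}\prod_{j\in A}\pi(\eta_j)$ on $\{u>0\}$. Then*

$$E\{w^T\nabla\Psi(w)\}+\kappa\sum_{j\in A}P(|\eta_j|>x)\le m+q,$$

*and both terms on the left are nonnegative.*

**Proof of Lemma 2**

For $0<s<1$, we have $E\{\rho(sw)/\rho(w)\}\le\int\rho(sw)\,dw=s^{-(q+1)}$. The ratio $\pi(s\eta_j)/\pi(\eta_j)$ is at least 1 by (P1). It is at least $s^{-\kappa}$ when $s|\eta_j|\ge x$, by (P2). Taking logarithms and applying Jensen's inequality yields

$$E\,\frac{\Psi(w)-\Psi(sw)}{\log(1/s)}+\kappa\sum_{j\in A}P(s|\eta_j|\ge x)\le m+q.$$

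The integrand is nonnegative, because $\Psi(sw)\le s\Psi(w)$. It converges to $w^T\nabla\Psi(w)$ as $s\uparrow1$, so the result follows from Fatou's lemma.

The third lemma is a truncated form of the one-dimensional Cheeger inequality (see Bobkov and Houdré, 1997).

LEMMA 3 *Assume (P1) and (P2). If a random variable $\eta$ has density $\pi\ell$, with $\ell$ positive and continuously differentiable, then*

$$|E\,\mathrm{sign}(\eta)|\le P(|\eta|>x)+\frac{2x}{\kappa}\,E|(\log\ell)'(\eta)|.$$

**Proof of Lemma 3**

For $1\le t\le x$, condition (P2) gives $\int_t^x\pi\le(x/\kappa)\pi(t)$. With (P1) and $\kappa\le x$, it follows that $\int_t^x\pi\le(2x/\kappa)\pi(t)$ for all $0\le t\le x$. By the symmetry of $\pi$ and Fubini's theorem,

$$\Big|\int_{-x}^x\mathrm{sign}(t)\pi(t)\ell(t)\,dt\Big|\le\int_{-x}^x\pi(t)|\ell(t)-\ell(0)|\,dt\le\int_{-x}^x|\ell'(t)|\Big(\int_{|t|}^x\pi\Big)dt\le\frac{2x}\kappa\int\pi|\ell'|.$$

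The region $|t|>x$ contributes at most $P(|\eta|>x)$.

The last lemma concerns only the design. For disjoint sets $A,B$ and $\lambda>0$, let $\Gamma_\lambda(A,B)$ be the infimum of $|A\setminus A'|+\lambda\xi$ over all $A'\subset A$ and $\xi\ge0$ such that

$$\sum_{j\in A'}|X_j^Tv|\le\xi\,\|X^Tv\|_{[B]}\quad\text{for all }v\in\mathbb R^n.\tag{6}$$

Note that $\Gamma_\lambda(A,B)\le|A|$, and that it is nonincreasing in $B$.

The proof uses symmetrization in the manner of Talagrand (1990), together with the following result of Cohen et al. (2015, Lemma 1). Given vectors $X_l\in\mathbb R^n$, $l\in D$, and $a>0$, there are weights $\omega_l\in[0,1]$, at most $n/a$ of them different from 1, such that the orthogonal projection of $\mathbb R^D$ onto $\{(\omega_lX_l^Tv)_{l\in D}:v\in\mathbb R^n\}$ has all diagonal entries at most $a$.

LEMMA 4 *Let $J,N,q,x$ and $A$ be as in Theorem 1, and put $\Lambda=\log N/\log(N/q)$. Let $B$ contain each element of $J$ independently with probability $1/2$, independently of $A$. Then*

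$$E\,\Gamma_\lambda(A,B\setminus A)\le88\Lambda(n+\lambda)/x.$$

**Proof of Lemma 4**

Let $\bar A$ contain each element of $J$ independently with probability $q/N=x^{-2}$, independently of $B$. A binomial variable with integer mean has that mean as its median (Kaas and Buhrman, 1980), so $P(|\bar A|\ge q)\ge1/2$. On this event, let $A$ be a uniformly random subset of $\bar A$ of size $q$. Conditionally on the event, $(A,B)$ has the law in the lemma.

Now consider the unrestricted law of $(\bar A,B)$, and condition on $D=\bar A\cup B$. The indicators $I_l$ of $l\in\bar A$, for $l\in D$, are iid with mean $r=2/(1+x^2)\le2/x^2$. Choose weights as above with $a=1/x$. Denote the resulting subspace by $\mathcal E$ and the projection onto it by $Q$. Then

$$\mathrm{tr}\,Q\le n,\qquad|Q_{lk}|\le1/x,\qquad\sum_kQ_{lk}^2=Q_{ll}\le1/x.$$

Define

$$W=\#\{l\in\bar A:\omega_l\ne1\},\qquad\Xi=\sup\Big\{\sum_{l\in\bar A}|f_l|:f\in\mathcal E,\ \|f\|_{[D]}\le1\Big\}.$$

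Then $EW\le rnx\le2n/x$.

To bound $E\Xi$, let $e_l$ be independent random signs. The contraction inequality states that $E\sup_f\sum e_l|f_l|\le E\sup_f\sum e_lf_l$ over any bounded set (Ledoux and Talagrand, 1991, Theorem 4.12 and its proof). Symmetrization followed by contraction gives

$$E\Xi\le r\sup_f\|f\|_1+2E\sup_f\sum_le_lI_lf_l,$$

with $f$ ranging over the set in the definition of $\Xi$. By (5) and $q\le n$, we have $\|f\|_1\le\max\{1,\sqrt{N/n}\}\le x$. Also, $\sum_le_lI_lf_l=c^Tf$, where $c_l=\sum_kQ_{lk}e_kI_k$. Using (5) again,

$$E\Xi\le2/x+2E\|c\|_\infty+2E\|c\|_2/\sqrt n.$$

Here $E\|c\|_2^2=r\,\mathrm{tr}\,Q\le2n/x^2$. For the maximum, use $\cosh(ab)-1\le a^2(\cosh b-1)$ for $|a|\le1$, together with $2(\cosh\log x-1)\le x$. These give

$$Ee^{\pm c_lx\log x}=\prod_k\big[1+r\{\cosh(Q_{lk}x\log x)-1\}\big]\le\exp\{rx^2Q_{ll}(\cosh\log x-1)\}\le e.$$

Hence $E\|c\|_\infty\le\log(2eN)/(x\log x)\le8\Lambda/x$, since $N\ge2$. As $\Lambda\ge1$, it follows that $E\Xi\le21\Lambda/x$. The bounds on $EW$ and $E\Xi$ hold for every $D$, and so also unconditionally.

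Suppose that $|\bar A|\ge q$ and $\Xi\le1/2$. For $f=(\omega_lX_l^Tv)_{l\in D}$, the second part of (5) gives

$$\sum_{l\in\bar A}|f_l|\le\Xi\|f\|_{[D]}\le\tfrac12\sum_{l\in\bar A}|f_l|+\Xi\|f\|_{[D\setminus\bar A]}.$$

Since $D\setminus\bar A\subset B\setminus A$ and $\omega_l\le1$, inequality (6) holds for the set $B\setminus A$ with $A'=\{j\in A:\omega_j=1\}$ and $\xi=2\Xi$. If instead $\Xi>1/2$, then $\Gamma_\lambda\le q\le2n\Xi$. In both cases,

$$\Gamma_\lambda(A,B\setminus A)\le W+2(n+\lambda)\Xi.$$

Conditioning on $|\bar A|\ge q$ at most doubles the expectation of the right side. The result is at most $4n/x+84\Lambda(n+\lambda)/x$, which proves the lemma.

**Proof of Theorem 1**

Fix $A$, $y$ and $\tau$, and draw $(u,\eta)$ from (2). For $l\notin A$, draw independent uniform variables $V_l$ on $(0,1)$, independently of $(u,\eta)$. As in slice sampling (Neal, 2003), set

$$S_l=V_l\,\pi(\eta_l),\qquad T_l=\sup\{t:\pi(t)>S_l\},$$

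so that $0<T_l<\infty$ almost surely. Put $\hat B=\{l\notin A:T_l\ge1\}$.

If $V_l<1/2$, then $S_l<\pi(0)/2\le\pi(1)$, and so $l\in\hat B$. Therefore $\hat B$ contains $\{l\in J\setminus A:V_l<1/2\}$. This last set has the law of $B\setminus A$ in Lemma 4, whatever $y$ and $\tau$ may be.

The joint density of $(u,\eta,S)$ is obtained from (2) by replacing $\pi(\eta_l)$ with the indicator of $0<S_l<\pi(\eta_l)$, for each $l\notin A$. Condition on $S$ and integrate out these $\eta_l$. Then $w=(u,\eta_A)$ has the density in Lemma 2, with

$$\Psi(w)=b_0u^2+U(z),\qquad z=uy-\tau X_A\eta_A,$$

where $U$ is as in Lemma 1. Put $v=\tau\nabla U(z)$. Then

$$\partial\Psi/\partial\eta_j=-X_j^Tv,\qquad w^T\nabla\Psi(w)=2b_0u^2+z^T\nabla U(z).$$

Since $q\le n\le m$, Lemmas 1 and 2 give

$$E\big(\|X^Tv\|_{[\hat B]}\mid S\big)\le16m,\qquad\sum_{j\in A}P(|\eta_j|>x\mid S)\le2m/\kappa.\tag{7}$$

For $j\in A$, apply Lemma 3 to the law of $\eta_j$ given $S$, $u$ and $\eta_{A\setminus\{j\}}$, and then average. This gives

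$$|E\{\mathrm{sign}(\eta_j)\mid S\}|\le P(|\eta_j|>x\mid S)+\frac{2x}\kappa E\big(|X_j^Tv|\mid S\big).$$

Let $(A',\xi)$ satisfy (6) for the set $\hat B$. Sum the last inequality over $A'$, bound each remaining term by 1, and use (7). With $\lambda=32mx/\kappa$, taking the infimum over $(A',\xi)$ yields

$$\sum_{j\in A}|E\{\mathrm{sign}(\eta_j)\mid S\}|\le2m/\kappa+\Gamma_\lambda(A,\hat B).$$

Average over $S$ and use the monotonicity of $\Gamma_\lambda$ to obtain

$$\sum_{j\in A}\Delta_j(y,\tau)\le2m/\kappa+E_B\,\Gamma_\lambda(A,B\setminus A).$$

The right side does not depend on $y$ or $\tau$. By Lemma 4 and $n/x\le m/\kappa$, its expectation over $A$ is at most $(2+88\cdot33)\Lambda m/\kappa\le3000\Lambda m/\kappa$.

**Proof of Theorem 2**

Take $\pi$ to be standard normal. Let $M=I+\tau^2XX^T$ and $h_j(\tau)=\tau^2X_j^TM^{-1}X_j$. Given $\sigma$, the posterior of $\beta_j$ is normal with mean $\tau^2X_j^TM^{-1}y$ and variance $\sigma^2\tau^2\{1-h_j(\tau)\}$. The posterior of $\sigma^2$ is $IG(m/2,\ b_0+y^TM^{-1}y/2)$. Hence $\beta_j$ has a shifted and scaled $t_m$ distribution, and $j\in A_n$ exactly when $t_j^2>t_\alpha^2$, where

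$$t_j^2=\frac{m\tau^2(X_j^TM^{-1}y)^2}{\{1-h_j(\tau)\}(2b_0+y^TM^{-1}y)}.\tag{8}$$

By the Cauchy-Schwarz inequality, the supremum of (8) over $y$ is $mh_j(\tau)/\{1-h_j(\tau)\}$, approached along large multiples of $X_j$. As $\tau\to\infty$, $h_j(\tau)$ increases to $h_j$. This proves the criterion, and the count follows from $\sum_jh_j\le n$. Finally, for every $p\ge n$ there is an $n\times p$ matrix with orthonormal rows and columns of equal length. For this matrix, $h_j=n/p$ for all $j$.

**Proof of Theorem 3**

Rescaling the response changes only $b_0$, so assume that $\sigma_0=1$. Take $K\ge1$. The assumptions imply

$$\log p=O(\log n),\qquad n/q\ge(p/q)^{\gamma/2}\ge n^{\nu\gamma/2}.\tag{9}$$

All statements below hold with probability tending to one, uniformly in $j$.

The singular values of an $a\times b$ standard Gaussian matrix, with $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Put $s=\lceil n/(\log n)^{3/2}\rceil$, so that $q\le s$ and $s\log p=o(n)$. A union bound over sets of columns, with $t^2=6s\log p$, gives

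$$\|u\varepsilon-Xw\|^2=\{1+o(1)\}\,n(u^2+\|w\|^2)\tag{10}$$

uniformly over real $u$ and vectors $w$ with at most $2s$ nonzero entries. In particular, $\|\varepsilon\|^2$ and all $\|X_j\|^2$ equal $n+o(n)$. The normal tail bound also gives $\max_j(X_j^T\varepsilon)^2\le3n\log p$.

*The normal prior.* Take $\pi$ standard normal and $\delta=1$. Let $M_j=M-\tau^2X_jX_j^T$ and $Y_{(j)}=Y-X_j\beta_j^0$, both of which are independent of $X_j$. Since $n/p\to0$, the singular value bound shows that $M$ and all $M_j$ equal $2I+o(1)$ in operator norm. Also, $\max_jh_j(\tau)\to0$. The Sherman-Morrison formula gives

$$X_j^TM^{-1}Y=\{1-h_j(\tau)\}\big(\beta_j^0X_j^TM_j^{-1}X_j+X_j^TM_j^{-1}Y_{(j)}\big)=\{\tfrac12+o(1)\}n\beta_j^0+O(\sqrt{n\log p}).$$

The last step holds because $X_j^TM_j^{-1}Y_{(j)}$ is conditionally centered normal, with variance at most $\|Y_{(j)}\|^2=O(n)$. In addition, $Y^TM^{-1}Y=\{\frac12+o(1)\}n(1+\|\beta^0\|^2)$, with $\|\beta^0\|\le c_2$. By (8) and (9),

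$$\max_{j\notin A}t_j^2=O(n\log p/p)\to0,\qquad\min_{j\in A}t_j^2\ge\{1-o(1)\}\frac{c_1^2}{2(1+c_2^2)}\,\frac{n^2}{pq}.$$

Since $n^2/(pq)\ge K^2$, the result follows for large $K$.

*The bridge prior.* The proof first localizes the posterior by the prior mass and sieve method (Ghosal, Ghosh, and van der Vaart, 2000). It then treats each coordinate by a leave-one-out argument, a device also used for posterior marginals by Sáenz and Sur (2026).

Let $\zeta=10^{-3}$ and $\mu=\int t^2\pi(t)\,dt$. Define $\delta$ by $21\mu\delta^2=\zeta^2$, and take $K$ so large that

$$k=(3c_2/\delta)^\gamma/K\le\min\{\zeta/2,\ c_1^2/64\}.$$

Write $\theta=\tau\eta$ and $d=\theta-u\beta^0$, and let $\Pi$ denote the prior. The likelihood ratio against the true parameters is

$$R=u^n\exp\{\|\varepsilon\|^2/2-\|u\varepsilon-Xd\|^2/2\}.$$

If $j\in A$, $u\le2$ and $|d_j|\le1/n$, then $|\theta_j|\le3c_2/\sqrt q$ for large $n$. At such points the prior density of $\theta_j$ satisfies

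$$\tau^{-1}\pi(\theta_j/\tau)\ge\tau^{-1}\pi(0)\exp\{-(3c_2/\delta)^\gamma(p/q)^{\gamma/2}\}\ge e^{-kn/q}.\tag{11}$$

*Step 1: the normalizing constant.* Restrict to $1\le u\le1+1/n$ and $\max_{j\in A}|d_j|\le1/n$. By (9) and (11), this set has prior probability at least $e^{-kn-o(n)}$. On it, (10) gives $\|u\varepsilon-X_Ad_A\|^2=n+o(n)$. The prior mean of $\|u\varepsilon-Xd\|^2$ over the remaining coordinates is thus at most $n+\mu\delta^2n+o(n)$. Jensen's inequality yields

$$\int R\,d\Pi\ge\exp\{-kn-\mu\delta^2n/2-o(n)\}\ge e^{-\zeta n}.\tag{12}$$

*Step 2: the sieve.* Let $L=(\log n)^{2/\gamma}$, so that $\Pi(|\eta_1|>L)=O(e^{-(\log n)^2/2})$. Let $\theta'$ be $\theta$ with the entries having $|\eta_j|>L$ set to zero. Let $F$ be the set on which there are at most $s$ such entries and $\|X\theta'\|^2\le\zeta^2n$.

The first requirement fails with prior probability at most $\{p\,\Pi(|\eta_1|>L)\}^s=o(e^{-2n})$. Since $e^a\le1+2a$ on $[0,1]$, Markov's inequality and (D2) give

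$$\Pi(\|\theta'\|^2>3\mu\delta^2)\le e^{-3\mu p/L^2}(1+2\mu/L^2)^p\le e^{-\mu p/L^2}=o(e^{-2n}).$$

For fixed $\theta'$, the variable $\|X\theta'\|^2$ is distributed as $\|\theta'\|^2\chi_n^2$, and $P(\chi_n^2>7n)\le e^{-2n}$. Hence $E_X\Pi(F^c)\le2e^{-2n}$. Because $E(R\mid X)=1$, Markov's inequality gives

$$\int_{F^c}R\,d\Pi\le e^{-n}.\tag{13}$$

*Step 3: localization.* On $F$, the vector $w=d-\theta'$ has at most $2s$ nonzero entries. From (10) and the inequality $\|a-b\|^2\ge(1-\zeta)\|a\|^2-\|b\|^2/\zeta$,

$$n^{-1}\log R\le\big\{\log u+\tfrac12-\tfrac12(1-2\zeta)u^2\big\}+\zeta-\tfrac12(1-2\zeta)\|w\|^2.$$

The term in braces is at most $1.1\zeta$ for all $u>0$, and is below $-0.3$ outside $[1/2,2]$. Thus $R\le e^{-2\zeta n}$ on $F$, unless $1/2\le u\le2$ and $\|w\|\le1/10$. By (12) and (13), the set

$$G=F\cap\{1/2\le u\le2,\ \|w\|\le1/10\}$$

has posterior probability tending to one.

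Let the subscript $-j$ denote omission of coordinate $j$. On $G$,

$$\|X_{-j}d_{-j}\|\le\|X_{-j}w_{-j}\|+\|X\theta'\|+\tau L\|X_j\|\le\sqrt n/4.$$

So $G$ is contained in each of the sets $G_j=\{1/2\le u\le2,\ \|X_{-j}d_{-j}\|\le\sqrt n/4\}$. It therefore suffices to study the sign of $\theta_j$ under the posterior conditioned on $G_j$.

*Step 4: leaving out one predictor.* Let $r_j=u\varepsilon-X_{-j}d_{-j}$ and $H_j=X_j^Tr_j$. Consider the law of $(u,\theta_{-j})$ whose density with respect to the prior is proportional to $u^ne^{-\|r_j\|^2/2}$ on $G_j$ and zero elsewhere. Write $\langle\cdot\rangle_j$ for expectation under this law, which does not depend on $X_j$. With respect to the product of this law and the prior of $\theta_j$, the conditioned posterior has density

$$Z_j^{-1}\exp\{d_jH_j-d_j^2\|X_j\|^2/2\}\le Z_j^{-1}\exp\{H_j^2/n-nd_j^2/8\}.\tag{14}$$

Here $Z_j$ is the normalizing constant, and the inequality uses $\|X_j\|^2\ge3n/4$.

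At a fixed point of $G_j$, the variable $W_j=X_j^TX_{-j}d_{-j}$ is centered normal given $(X_{-j},\varepsilon)$, with variance at most $n/16$. Hence $E\langle e^{4W_j^2/n}\rangle_j\le\sqrt2$. By Markov's inequality and a union bound, $\langle e^{4W_j^2/n}\rangle_j\le p^2$ for all $j$. Since $H_j^2\le24n\log p+2W_j^2$ on $G_j$,

$$\max_j\langle e^{2H_j^2/n}\rangle_j\le p^{50}.\tag{15}$$

*Step 5: relevant predictors.* Let $j\in A$. Integrating over the symmetric interval $|d_j|\le1/n$ and using (11) gives $Z_j\ge n^{-1}e^{-kn/q}$. On $G_j$, if $\theta_j$ does not have the sign of $\beta_j^0$, then $|d_j|\ge c_1/(2\sqrt q)$. By (14) and (15), the conditioned posterior probability of this event is at most

$$np^{50}\exp\{kn/q-c_1^2n/(32q)\}\le np^{50}\exp\{-c_1^2n/(64q)\},$$

which tends to zero by (9). Thus $\min_{j\in A}\Delta_j\to1$ in probability.

*Step 6: irrelevant predictors.* Let $j\notin A$, so that $d_j=\theta_j$. By the symmetry of the prior,

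$$Z_j\ge\int e^{-n\theta_j^2}d\Pi\ge1-n\tau^2\mu\ge1/2.$$

By (14) and (15), the conditioned posterior gives probability at most $2p^{50}\Pi(|\eta_1|>L)\to0$ to the event $|\eta_j|>L$. It gives probability at most $2/p$ to the event $H_j^2>51n\log p$.

The rest of $G_j$ is invariant under $\theta_j\mapsto-\theta_j$. On it, this reflection changes the logarithm of the posterior density by at most

$$2|\theta_jH_j|\le2\delta L\sqrt{51n\log p/p},$$

which tends to zero by (D2). Thus $\max_{j\notin A}\Delta_j\to0$ in probability. Together with Step 5 and (3), this gives $P(A_n=A)\to1$.
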